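# Polynomially Many Slates Suffice: Learning Mixtures of Logit, Probit and Mallows Models to Any Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ multinomial logits on $n$ items has about $nk$ parameters, but it determines choice probabilities on exponentially many slates, and a query reveals only one winner. We show that, for every fixed $\varepsilon$, all these probabilities can be learned to additive error $\varepsilon$ from a number of adaptive queries polynomial in both $n$ and $k$. Nothing is assumed about the weights, the mixing proportions or the separation of the components. For growing $k$, the best published bound we know is the $n^{O(\sqrt n)}$ bound for arbitrary random utility models. We prove: (i) an upper bound of $(nk)^{\operatorname{poly}(1/\varepsilon)}$ queries; (ii) the same bound for mixtures of arbitrary independent-utility models and of Mallows models; (iii) a superpolynomial lower bound for non-adaptive learners of logit mixtures; and (iv) that, for mixtures of independent-utility models, the exponent must grow as $\varepsilon\to0$. The bounds concern queries, not running time.

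**Keywords:** discrete choice; mixed logit; random utility models; active learning; experimental design; sandwiching approximations.

## 1 Introduction

A choice model can predict almost every slate correctly and still be wrong on the one that is eventually offered. This happens even for small mixtures of multinomial logits (MNLs). Two such mixtures can agree on all small slates, nearly agree on almost all large ones, and differ by a constant on a hidden slate. A learner that must be accurate everywhere has to find that slate or rule it out.

For a single MNL, $\Theta(n\log n)$ queries are necessary and sufficient at constant accuracy (Chierichetti et al., 2026). For arbitrary random utility models, $n^{O(\sqrt n)}$ queries suffice (Chierichetti et al., 2024). Between them lies the basic question for mixtures: *is the number of queries polynomial in the number of items and the number of components?* We answer yes, for every fixed additive accuracy.

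Fix an item $i$, and let $X_S$ count the members of $S$ that a random user prefers to $i$. We want $\Pr(X_S=0)$ for all $S$. The low moments of $X_S$ can be measured for all $S$ at once, but rare users with very large $X_S$ may dominate them. We therefore divide the users into soft cells on which $X_S$ is comparable to its conditional mean. The cells are built from functions whose expectations can be estimated by slate queries, and the entropy of the mixture bounds their complexity. The main new ingredient is a test that locates rare large values of $X_S$. Its usual outcome has bounded complexity, however large those values are.

**Contributions.**

1. We give a concentration condition under which $(nK)^{\operatorname{poly}(1/\varepsilon)}$ adaptive queries suffice, where $K$ counts latent states (Theorem 9).
2. We verify it, with $K=k\cdot\operatorname{poly}(n)$, for mixtures of logit, independent probit and Mallows models. Continuous mixtures with a bounded number of latent factors are also covered (Corollary 10).
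3. We show that adaptivity is necessary for logit mixtures. For mixtures of independent-utility models, no bound of the form $C(\varepsilon)\operatorname{poly}(n,k)$ is possible (Propositions 11 and 12).

## 2 Background and related work

### 2.1 Learning on all slates

Chierichetti, Kumar and Tomkins (2018a) learn a mixture of $k$ rankings from $O(nk)$ queries that return exact choice probabilities. Chierichetti et al. (2024) show that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a general random utility model to constant error. Chierichetti et al. (2026) treat a single MNL from sampled winners. We use their query model and their distance $d_\infty$.

### 2.2 Mixtures

Mixed logits approximate all random utility models (McFadden and Train, 2000). Provable learning results cover two components (Chierichetti, Kumar and Tomkins, 2018b; Tang, 2020) or impose non-degeneracy conditions (Oh and Shah, 2014). Mixtures of Mallows models have been learned from complete rankings (Liu and Moitra, 2018; De, O'Donnell and Servedio, 2018). With complete rankings our prediction problem would be easy, since one sample would give the winner of every slate.

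### 2.3 Techniques

Sampling where surviving hypotheses disagree goes back to Cohn, Atlas and Ladner (1994). Conditioning until an entropy stops falling is the method of correlation rounding (Barak, Raghavendra and Steurer, 2011; Raghavendra and Tan, 2012). Our split test is an instance of it, but it does not control rare large values.

We certify expectations by sandwiching, as in Bazzi (2007). Our univariate polynomial comes from approximate inclusion–exclusion (Linial and Nisan, 1990; Kahn, Linial and Samorodnitsky, 1996). Diakonikolas, Kane and Ren (2025) combine Chebyshev polynomials with a distribution-dependent decomposition to learn disjunctions agnostically in time $2^{\tilde O(n^{1/3})}$. Proposition 12 adapts the usual parity construction for mixtures of product distributions (Feldman, O'Donnell and Servedio, 2008; Chen and Moitra, 2019).

## 3 Problem formulation

### 3.1 Models, queries and error

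A *random utility model* (RUM) $\mathcal M$ is a distribution over rankings of $[n]$, where $n\ge2$. A query names a nonempty slate and receives its top item in a fresh ranking. The error between two models is

$$d_\infty(\mathcal M,\mathcal M')=\max_{S}\max_{i\in S}\big|\Pr\nolimits_{\mathcal M}(i\text{ wins }S)-\Pr\nolimits_{\mathcal M'}(i\text{ wins }S)\big|.$$

We treat each item $i$ separately. Let $A$ be the random set of items ranked above $i$. For $S\subseteq[n]\setminus\{i\}$ and $l\ne i$, put

$$X_S=|A\cap S|,\qquad y_S=\mathbf 1[X_S=0],\qquad x_l=\mathbf 1[l\in A].$$

A query to $S\cup\{i\}$ gives one sample of $y_S$. The task is to learn $\mathbb E y_S$ for every $S$.

### 3.2 Concentrated models

**Definition 1.** A RUM is *$K$-concentrated* if, for each $i$, there are a random variable $\theta$ with at most $K$ values, jointly distributed with $A$, and numbers $\lambda_\theta(S)\ge0$, such that for all $S$,

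$$\mathbb E\big[2^{X_S}e^{-\lambda_\theta(S)}\big]\le e,\qquad \mathbb E\big[2^{-X_S}e^{\lambda_\theta(S)/2}\big]\le e.\tag{1}$$

The learner knows $K$, but neither observes $\theta$ nor knows $\lambda$. For an integer $G\ge 20$, define

$$Z_S=1+X_S/G,\qquad \zeta_S=1+\lambda_\theta(S)/G,$$

$$b_S=\mathbf 1\big[Z_S\notin[\zeta_S/2,\,2\zeta_S]\big],\qquad \beta_S=(Z_S+\zeta_S)^2\,b_S.$$

**Lemma 2.** If $0\le j\le G/10-2$, then $\mathbb E[Z_S^j\beta_S]\le 24\cdot2^je^{-G/10}$.

*Proof.* Drop the subscripts and put $Y=Z+\zeta\ge2$. If $Z>2\zeta$, then $X=2\lambda+G+u$ with $u>0$, and

$$X\ln2-\lambda\ge(3\lambda+3G+u)/10=GY/10.$$

If $Z<\zeta/2$, then $\lambda=2X+G+u$ with $u>0$, and

$$\lambda/2-X\ln 2\ge(3X+3G+u)/10=GY/10.$$

So (1) gives $\mathbb E[e^{GY/10}b]\le 2e<6$. Finally,

$$Y^{j+2}\le2^{j+2}e^{(j+2)Y/2}\le 2^{j+2}e^{GY/20}\le2^{j+2}e^{-G/10}e^{GY/10}.\qquad\square$$

### 3.3 Functions that can be measured

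Every real function of $A$ has a unique expansion $\varphi=\sum_Sc_Sy_S$. Write $\|\varphi\|=\sum_S|c_S|$.

**Lemma 3.**

1. $\|\varphi\varphi'\|\le\|\varphi\|\|\varphi'\|$ and $\|x_l\|=2$.
2. If $V=v_0+\sum_lv_lx_l$ with all coefficients nonnegative, then $\|e^{-V}\|\le1$.
3. If $\|\varphi\|\le1$ and $t\ge0$, then $\|e^{-t(1-\varphi)}\|\le1$.
4. $\mathbb E\varphi$ can be estimated within $\tau$, with failure probability $\alpha$, from $\lceil 2\|\varphi\|^2\tau^{-2}\ln(2/\alpha)\rceil$ queries.

*Proof.* Part 1 follows from $y_Sy_{S'}=y_{S\cup S'}$ and $x_l=1-y_{\{l\}}$. For part 2, use $e^{-v_lx_l}=e^{-v_l}+(1-e^{-v_l})y_{\{l\}}$. For part 3, the exponential series gives the bound $e^{-t}e^{t\|\varphi\|}$. For part 4, sample $S$ with probability $|c_S|/\|\varphi\|$, query it, and apply Hoeffding's inequality to $\|\varphi\|\operatorname{sign}(c_S)y_S$. $\square$

## 4 Population theory

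Fix $\delta\in(0,1/2]$ and put $\rho=128$.

### 4.1 Cells

A *cell* $v$ consists of a weight function $\psi_v(A)\in[0,1]$, a nonzero finite measure $\nu_v$ on sets $S$, and numbers $\hat m_v(S)\ge1$.

Let $P_v$ be the law of $(\theta,A)$ reweighted by $\psi_v$ and normalized, with expectation $\mathbb E_v$. Let $\langle\cdot\rangle_v$ denote expectation when, in addition, $S$ is drawn independently from the normalized measure $\bar\nu_v$. Put

$$m_v(S)=\mathbb E_vZ_S,\qquad W_{v,S}=Z_S/\hat m_v(S).$$

We omit subscripts that are clear from context.

**Definition 4.** A cell is *calibrated* if $\frac12\le\mathbb E_vW_S\le2$ for every $S$. It is *balanced* if it is calibrated and

$$\big\langle(1+W)\,\mathbf 1\big[W\notin[1/\rho,\rho]\big]\big\rangle_v\le\delta.\tag{2}$$

The factor $1+W$ requires rare large values to contribute little to the mean.

### 4.2 Three tests

A *test* is a finite list of nonnegative functions $\varphi_o(A)$ that sum to one. It divides a cell into children with weights $\psi_v\varphi_o$ and the same measure $\nu_v$. We regard $o$ as an outcome drawn with probability $\varphi_o(A)$. No test is ever run on an individual user, since the learner only estimates expectations of the weights. Each outcome has an integer cost, which is used to count cells.

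Put $\eta=\delta/1000$ and $R_s=2^{2^s}$. Let $s_1\ge2$ be the least integer such that

$$R_s^{1/4}\ge10^4s^2/\eta\quad\text{for all }s\ge s_1.\tag{3}$$

Then $R_{s_1}\le\delta^{-O(1)}$. Define

$$h_R(w)=R(1-e^{-w/R})=\int_0^we^{-u/R}\,du,\qquad g_s=h_{R_s^2}-h_{R_s}.$$

For $w\ge0$,

$$0\le g_s(w)\le\min\{w,\,w^2/(2R_s)\},\qquad\sum_{s\ge s_1}g_s(w)=w-h_{R_{s_1}}(w).\tag{4}$$

**Mean test.** Let $\overline W=\mathbb E_{S\sim\bar\nu_v}W_S$. The outcomes are $e^{-\eta\overline W}$ and $1-e^{-\eta\overline W}$. Each costs 1.

**Split test.** Draw $S\sim\bar\nu_v$. The outcomes are $e^{-W_S}$ and $1-e^{-W_S}$. Each costs 1.

**Tail test at scale $s\ge s_1$.** Write $R=R_s$ and draw $S_1,\dots,S_{R^3}$ independently from $\bar\nu_v$. Let $\bar h_1$ and $\bar h_2$ be the averages over $a$ of $h_R(W_{S_a})$ and $h_{R^2}(W_{S_a})$, respectively. Put

$$\Xi=\int_0^1e^{-\eta((1-u)\bar h_1+u\bar h_2)}\,du\in[e^{-\eta\bar h_2},1].$$

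The outcomes are

$$\varphi_0=1-e^{-\eta\bar h_1}+e^{-\eta\bar h_2},\qquad \varphi_a=\eta R^{-3}g_s(W_{S_a})\,\Xi\quad(1\le a\le R^3).$$

They are nonnegative. They sum to one because $\eta(\bar h_2-\bar h_1)\Xi=e^{-\eta\bar h_1}-e^{-\eta\bar h_2}$. Outcome 0 costs $s$, and every other outcome costs $2^s$.

By Lemma 3, the functions $e^{-\eta\bar h_1}$, $e^{-\eta\bar h_2}$ and $\Xi$ have norm at most one, and $\|g_s(W_{S_a})\|\le2R^2+2R$. Hence **every outcome of every test has norm at most 3**. Over all the tests at one cell, at most $9^t$ outcomes have cost $t$.

### 4.3 Progress at an unbalanced cell

With entropy measured in nats, define the potential

$$\Psi(v)=H_{P_v}(\theta)+\mathbb E_{S\sim\bar\nu_v}\ln m_v(S)\ \in\ [0,\ \ln(K(n+1))].$$

The *gain* of a test is the expected decrease of $\Psi$. Let $P_v^S$ be $P_v$ reweighted by $Z_S/m_v(S)$. Outcome $o$ multiplies $m_v(S)$ by $P_v^S(o)/P_v(o)$. So the gain equals

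$$I(\theta;o)+\mathbb E_{S\sim\bar\nu_v}\mathrm{KL}\big(P_v(o)\,\big\|\,P_v^S(o)\big),\tag{5}$$

averaged over the sets drawn by the test. Both terms are nonnegative.

**Theorem 5 (Progress).** There is $\kappa\in(0,1)$, depending only on $\delta$ and with $1/\kappa\le\delta^{-O(1)}$, for which the following holds. If a calibrated cell is not balanced and $\langle\beta\rangle_v\le\kappa$, then some test has gain at least $\kappa^2$ times its expected cost.

*Proof.* Put

$$L=2R_{s_1},\qquad c_0=\min_{a\in\{8,\,1/64\}}(e^{-2a}-e^{-4a}),\qquad \kappa=\frac{c_0\delta}{300L}.$$

By (3), $\kappa^2\le\eta^2/800$. There are three cases.

*Case 1: $\mathbb E_v[\overline W\,\mathbf 1[\overline W>1/\eta]]\ge10\eta$.* Use the mean test. Its second outcome has $P_v$-probability at most $\eta\,\mathbb E_v\overline W\le2\eta$. Since $Z_S/m_v(S)\ge W_S/2$, the $P_v^S$-probability of that outcome, averaged over $S$, is at least $\frac12(1-e^{-1})10\eta\ge3\eta$. By Pinsker's and Jensen's inequalities, the second term of (5) is at least $2\eta^2$.

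*Case 2: $\langle(W-h_{R_{s_1}}(W))\,\mathbf 1[\overline W\le1/\eta]\rangle\ge\eta$.* By (4) and $\sum_{s\ge2}s^{-2}<1$, some $s\ge s_1$ has

$$\langle g_s(W)\,\mathbf 1[\overline W\le1/\eta]\rangle\ge\eta/s^2.$$

Use the tail test at that scale. Let $\pi$ be the probability of a nonzero outcome, averaged over the sampled sets.

We have $\bar h_2\le1/R+R^{-3}\sum_{a\ge2}W_{S_a}$. Given $A$ and $S_1$, Jensen's inequality shows that $\Xi$ has mean at least $e^{-1-\eta\overline W}$. By symmetry among the sampled sets,

$$\pi\ge\eta^2/(8s^2).\tag{6}$$

Let $\Theta_S$ be the set of $\theta$ with $\zeta_S\ge\sqrt R\,\hat m(S)/2$. Since $\zeta_S\le2Z_S+\beta_S$, Markov's inequality gives

$$\mathbb E_{S}P_v(\Theta_S)\le2(4+\langle\beta\rangle)/\sqrt R\le10/\sqrt R.\tag{7}$$

Let $\pi^+$ be the probability of an outcome $a\ge1$ with $\theta\in\Theta_{S_a}$. If $\theta\notin\Theta_S$, then either $W_S<\sqrt R$, or $W_S\ge\sqrt R$ and $b_S=1$. In the first case $g_s(W_S)\le W_S/(2\sqrt R)$. In the second, $g_s(W_S)\le W_S^2/\sqrt R\le\beta_S/\sqrt R$. Thus, by (3) and (6),

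$$\pi^+\ge\pi-2\eta/\sqrt R\ge\pi/2.$$

The variational formula for relative entropy gives $\mathrm{KL}(P'\|P)\ge tP'(\Theta)-e^tP(\Theta)$ for every event $\Theta$ and $t\ge0$. Apply it, with $t=\frac14\ln R$ and $\Theta=\Theta_{S_a}$, to the posterior of $\theta$ after each outcome $a\ge1$. For any sampled sets, each such outcome has probability at most $2\eta R^{-3}$. Using (7), and then (3) and (6), the gain is at least

$$\tfrac14\pi^+\ln R-20\eta R^{-1/4}\ \ge\ \tfrac1{16}\pi\ln R\ \ge\ \pi2^s/24.$$

The expected cost is at most $s+\pi2^s$. By (6) and $s^3\le4\cdot2^s$, this is at most $33\pi2^s/\eta^2$. The ratio of gain to cost is therefore at least $\eta^2/800$.

*Case 3: neither condition holds.* Then $\langle W-h_{R_{s_1}}(W)\rangle\le11\eta$. Put $t_S=\mathbb E_v[W_S\mathbf 1[W_S\ge L]]$. Since $h_{R_{s_1}}\le L/2$,

$$\mathbb E_St_S\le22\eta.\tag{8}$$

Use the split test. Fix its set $S$, let $I_S=I(\theta;o)$, and put $\bar b_S=\mathbb E_vb_S$. For $a\in\{8,1/64\}$, consider the events

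$$\Theta_1=\{\zeta_S\le a\,\hat m(S)\},\qquad\Theta_2=\{\zeta_S\ge8a\,\hat m(S)\},$$

with probabilities $p_1,p_2$. When $b_S=0$, we have $W_S\le2a$ on $\Theta_1$ and $W_S\ge4a$ on $\Theta_2$. Hence

$$c_0p_1p_2-\bar b_S\le p_2\operatorname{Cov}(e^{-W_S},\mathbf 1_{\Theta_1})-p_1\operatorname{Cov}(e^{-W_S},\mathbf 1_{\Theta_2})\le\sqrt{I_S}.$$

The last step is Pinsker's inequality for the joint law of $(\theta,o)$.

When $b_S=0$, the event $W_S\le a/2$ implies $\Theta_1$, and $W_S\ge16a$ implies $\Theta_2$. Therefore

$$P_v(W_S\le a/2)\,P_v(W_S\ge16a)\le p_1p_2+2\bar b_S\le\xi_S,\qquad \xi_S:=\frac3{c_0}\big(\sqrt{I_S}+\bar b_S\big).$$

Take $a=8$. Markov's inequality gives $P_v(W_S\le4)\ge\frac12$, so $P_v(W_S\ge128)\le2\xi_S$.

Take $a=1/64$. If $t_S\le\frac18$, then $\mathbb E_vW_S\ge\frac12$ implies $P_v(W_S\ge\frac14)\ge1/(8L)$. So in all cases $P_v(W_S\le1/128)\le8L\xi_S+8t_S$.

The contribution of $S$ to (2) is thus at most

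$$2(8L\xi_S+8t_S)+2(1+L)\xi_S+2t_S\le20L\xi_S+18t_S.$$

If $\mathbb E_SI_S\le\kappa^2$, then (8) and $\mathbb E_S\bar b_S\le\kappa$ bound the average by $120L\kappa/c_0+396\eta<\delta$. The cell would then be balanced. So the gain exceeds $\kappa^2$. $\square$

## 5 Finite-sample theory

### 5.1 Parameters and measurements

Let $\varepsilon\in(0,1/2]$. Put $B=4\rho^2$, $\Gamma=2\rho B$ and $r=\lceil\ln(4/\varepsilon)\rceil$. For a large integer $J$, set

$$G=Jr,\qquad d_1=\big\lceil r\sqrt{\Gamma J}\,\ln(2e^2\Gamma J)\big\rceil,\qquad d=2(r+d_1),$$

$$D=4d+3r+2,\qquad\delta=2^{-11D}.$$

Take $\kappa$ from Theorem 5. Then $D=O(r\sqrt J\ln J)$ and $\ln(1/(\kappa\delta))=O(D)$, with absolute implied constants. So we can fix $J$ as an absolute constant for which

$$D+2\le G/10,\qquad24e^{-G/10}\le\kappa\delta.\tag{9}$$

Finally, put

$$\Lambda=\left\lceil\frac{\ln(K(n+1))}{\kappa^2\delta}\right\rceil,\qquad M=(20^\Lambda n)^{D+1},\qquad\tau=\frac{\delta}{10nM}.$$

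Both $M$ and $1/\tau$ are at most $(nK)^{\varepsilon^{-O(1)}}$.

Given a distribution $\mathcal D$ on sets, one *round* builds a tree of cells. The root has $\psi=1$, $\nu=\mathcal D$, level 0 and accumulated cost 0. At each cell $v$, the learner does three things.

1. **Measure.** Estimate $\mathbb E\psi_v$ and every $\mathbb E[x_l\psi_v]$ within $\tau$. Let $\hat q_l$ be the second estimate divided by the first, clipped to $[0,1]$, or zero if the first is not positive. Set $\hat m_v(S)=1+G^{-1}\sum_{l\in S}\hat q_l$.
2. **Test.** Form every test of Section 4.2, using fresh random sets. Add, at the same level, every child whose accumulated cost is at most $\Lambda$.
3. **Branch.** If the level is less than $D$, add for each $l$ a child $u$ at the next level, with cost reset to zero and
$$\psi_u=x_l\psi_v,\qquad\nu_u(S)=\frac{\nu_v(S)\,\mathbf 1[l\in S]}{G\,\hat m_v(S)}.$$
Omit it if $\nu_u=0$.

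At most $18^t$ sequences of outcomes have total cost $t$, so the tree has at most $M$ cells. There are at most $nM$ measured functions. Each has norm at most $(2\cdot3^\Lambda)^{D+1}\le M$.

For the analysis, replace any estimate that misses by more than $\tau$ with the true value. Section 6 accounts for this replacement. A cell with $\mathbb E\psi_v\ge\delta/M$ is then calibrated, because each $\hat q_l$ is within $1/(2n)$ of $P_v(l\in A)$.

### 5.2 Balanced cells inside the tree

We now select part of the tree. The selection depends on the unknown model and is used only in the proof. The *mass* of a cell is $\mathbb E\psi_v\cdot\sum_S\nu_v(S)$.

Let $\mathcal U_0$ contain only the root. Starting from each $u\in\mathcal U_j$, apply the following rule recursively.

- Discard $v$ if $\mathbb E\psi_v<\delta/M$ or $\langle\beta\rangle_v>\kappa$.
- Otherwise, if $v$ is balanced, put it in $\mathcal L_j$.
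- Otherwise, pass to the children of the test given by Theorem 5, discarding those whose accumulated cost exceeds $\Lambda$.

Let $\mathcal U_{j+1}$ consist of the branch children of the cells in $\mathcal L_j$. The weights of the cells of $\mathcal L_j$ below $u\in\mathcal U_j$ sum to at most $\psi_u$. Put

$$\mathrm{lost}_j=\operatorname{mass}(\mathcal U_j)-\operatorname{mass}(\mathcal L_j).$$

Each $v\in\mathcal L_j$ has a chain of ancestors $v_0,\dots,v_j=v$ with $v_t\in\mathcal L_t$. Call $(v,S,A)$ *regular* if $W_{v_t,S}(A)\in[1/\rho,\rho]$ for every $t\le j$. Put

$$\mathrm{irr}_j=\sum_{v\in\mathcal L_j}\sum_S\nu_v(S)\,\mathbb E\big[\psi_v\mathbf 1[(v,S,A)\text{ is not regular}]\big].$$

**Lemma 6.** For $0\le j\le D$, we have $\mathrm{irr}_j\le(2\rho)^j\delta$. The expectation of $\mathrm{lost}_j$ over the round is at most $3\cdot2^j\delta$.

*Proof.* Summing over the branch children $u$ of a cell $v$ gives

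$$\sum_u\nu_u(S)\psi_u\le\nu_v(S)\,\psi_v\,W_{v,S}.\tag{10}$$

Balanced cells are calibrated, and $W_{v,S}\le Z_S$. So, by induction,

$$\operatorname{mass}(\mathcal U_j)\le2^j,\qquad\sum_{u\in\mathcal U_j}\nu_u(S)\psi_u\le\mathcal D(S)Z_S^j.\tag{11}$$

There are three sources of loss.

First, $\nu_v\le\mathcal D$ at every cell. So the cells with $\mathbb E\psi_v<\delta/M$ have total mass at most $\delta$.

Second, by (11), the cells discarded for $\langle\beta\rangle_v>\kappa$ have total mass at most $\kappa^{-1}\mathbb E_{S\sim\mathcal D}\mathbb E[Z_S^j\beta_S]$. By Lemma 2 and (9), this is at most $2^j\delta$.

Third, walk down from $u\in\mathcal U_j$, choosing each outcome with its probability under the current cell. The sets used in each test are fresh. By Theorem 5, $\Psi$ plus $\kappa^2$ times the accumulated cost is a supermartingale. The walk has at most $\Lambda+1$ steps, so its expected final cost is at most $\ln(K(n+1))/\kappa^2$. The cost exceeds $\Lambda$ with probability at most $\delta$, which loses expected mass at most $2^j\delta$.

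For regularity, (2) gives $\mathrm{irr}_0\le\delta$. At level $j+1$, by (10), irregular parent triples with $W_{v_j,S}\le\rho$ contribute at most $\rho\,\mathrm{irr}_j$. Those with $W_{v_j,S}>\rho$ contribute at most $2^j\delta$, by the factor $1+W$ in (2). New irregularities contribute at most $2^{j+1}\delta$. Hence $\mathrm{irr}_{j+1}\le\rho\,\mathrm{irr}_j+3\cdot2^j\delta$, and induction finishes the proof. $\square$

### 5.3 Truncated moments

Fix $S$ in the support of $\mathcal D$ and $c\in\mathcal L_0$. Write

$$m=\hat m_c(S),\qquad V=\frac{X_S}{BGm}.$$

Call a cell $v\in\mathcal L_j$ with $v_0=c$ *steady* if $\nu_v(S)>0$ and $\hat m_{v_t}(S)\le\rho^2m$ for all $t\le j$. Define

$$N_j=(BGm)^{-j}\sum_{v\in\mathcal L_j\text{ steady}}\psi_v,\qquad\Delta_j=VN_{j-1}-N_j,\qquad\mathcal E_{c,S}=N_D+\sum_{j=1}^D\Delta_j.$$

Here $N_0=\psi_c$. All these functions are linear combinations of measured functions.

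**Lemma 7.** For every $A$ and $0\le j\le D$,

$$\big|\psi_cV^j\,\mathbf 1[V\le1]-N_j\big|\le\mathcal E_{c,S}.\tag{12}$$

Averaged over the round and $S\sim\mathcal D$, the sum $\sum_{c\in\mathcal L_0}\mathbb E\,\mathcal E_{c,S}$ is at most $2^{1-D}$.

*Proof.* The function $VN_{j-1}$ equals $(BGm)^{-j}\sum_u\psi_u$, where $u$ ranges over the branch children, through items of $S$, of the steady cells in $\mathcal L_{j-1}$. Thus $\Delta_j$ is $(BGm)^{-j}$ times the weight below these $u$ that is discarded or belongs to unsteady cells of $\mathcal L_j$. In particular, $\Delta_j\ge0$.

If $V\le1$, induction gives $0\le\psi_cV^j-N_j\le\sum_{t\le j}\Delta_t$. If $V>1$, then $N_t\le VN_t=N_{t+1}+\Delta_{t+1}$ for $t<D$, so $N_j\le\mathcal E_{c,S}$. This proves (12).

In a steady cell, $\mathbb E_vV\le2\rho^2/B=\frac12$. Hence $\mathbb EN_j\le\frac12\mathbb EN_{j-1}$, and $\sum_c\mathbb EN_D\le2^{-D}$.

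For the cells $u$ above, steadiness gives $\mathcal D(S)(BGm)^{-j}\le\nu_u(S)$. Also, a regular triple has $\hat m_{v_t}(S)\le\rho Z_S\le\rho^2m$ for all $t$. So the unsteady cells contribute only irregular triples, and

$$\mathbb E_{S\sim\mathcal D}\sum_c\mathbb E\Delta_j\le\mathrm{lost}_j+\mathrm{irr}_j.$$

By Lemma 6, the sum over $1\le j\le D$ has expectation at most $2^{10D}\delta=2^{-D}$. $\square$

### 5.4 A sandwich for the choice probability

**Theorem 8.** For each $S$ in the support of $\mathcal D$, there are functions $F_S^-$ and $F_S^+$ with these properties.

1. $F_S^-(A)\le y_S(A)\le F_S^+(A)$ for every set $A$.
2. Each is a linear combination of the measured functions, with coefficients at most $5\cdot11^d$ in absolute value.
3. Averaged over the round and $S\sim\mathcal D$, the gap $\mathbb E[F_S^+-F_S^-]$ is at most $\varepsilon/4$.

*Proof.* Appendix A.1 gives a polynomial $T$ of degree $d_1$ with $T(0)=1$, with $|T|\le1$ on $[0,1]$, and with

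$$|T|\le(e^2\Gamma J)^{-r}\quad\text{on }[1/(\Gamma J),1].$$

Let $\Pi(x)=\prod_{t=1}^r(1-x/t)$. The same appendix shows that $|\Pi|\le1$ on $[0,r]$ and $|\Pi|\le(e\Gamma J)^r$ on $[r,\Gamma G]$. For $c\in\mathcal L_0$, define

$$Q(z)=\begin{cases}\big(\Pi(BGmz)\,T(z)\big)^2,&m\le2\rho,\\ T(z)^2,&m>2\rho.\end{cases}$$

If $m\le2\rho$, then $BGm\le\Gamma G$, so $BGmz\ge r$ implies $z\ge1/(\Gamma J)$. Thus, in both cases, $Q$ has degree at most $d$, satisfies $Q(0)=1$, and takes values in $[0,1]$ on $[0,1]$. Writing $Q=\sum_ja_jz^j$, Appendix A.1 gives $\sum_j|a_j|\le11^d$. By (12),

$$F_{c,S}^+:=\sum_ja_jN_j+11^d\mathcal E_{c,S}\ \ge\ \psi_cQ(V)\mathbf 1[V\le1]\ \ge\ \psi_cy_S.$$

Suppose $m\le2\rho$. Then $Q(V)\mathbf 1[V\le1]\le e^{-2r}$ whenever $X_S$ is a positive integer. So

$$F_{c,S}^-:=\sum_ja_jN_j-11^d\mathcal E_{c,S}-e^{-2r}\psi_c\ \le\ \psi_cy_S.$$

Suppose $m>2\rho$, and put $F_{c,S}^-=0$. If $W_{c,S}\ge1/\rho$, then $X_S/G\ge m/\rho-1\ge m/(2\rho)$. So $V\ge1/\Gamma$, and again $Q(V)\mathbf 1[V\le1]\le e^{-2r}$.

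In both cases,

$$F_{c,S}^+-F_{c,S}^-\le2\cdot11^d\,\mathcal E_{c,S}+e^{-2r}\psi_c+\psi_c\mathbf 1[W_{c,S}<1/\rho].$$

Now put

$$F_S^-=\sum_{c\in\mathcal L_0}F_{c,S}^-,\qquad F_S^+=1-\sum_{c\in\mathcal L_0}\psi_c+\sum_{c\in\mathcal L_0}F_{c,S}^+.$$

Property 1 holds because $\sum_c\psi_c\le1$. Property 2 follows from the definitions, since $BGm\ge1$. By Lemmas 6 and 7, the average gap is at most

$$4\delta+e^{-2r}+4\cdot11^d2^{-D}\le3e^{-2r}\le\varepsilon/4.\qquad\square$$

## 6 Sequential slate selection

### 6.1 Version-space algorithm

Let $\alpha\in(0,1/2]$ be the allowed failure probability.

> **Algorithm.** For each item $i$, start with the set $\mathcal V_i$ of all distributions on subsets of $[n]\setminus\{i\}$. Repeat the following at most $n+\lceil\log_2(2n/\alpha)\rceil$ times.
>
> 1. Let $\mathcal S_i$ contain the sets $S$ for which two members of $\mathcal V_i$ disagree on $\mathbb Ey_S$ by more than $\varepsilon$. If it is empty, move to the next item.
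> 2. Run one round of Section 5.1, with $\mathcal D$ uniform on $\mathcal S_i$.
> 3. Remove from $\mathcal V_i$ every distribution that differs from one of the estimates by more than $\tau$.
>
> Output any RUM whose law of $A$ lies in $\mathcal V_i$ for every $i$. If there is none, output an arbitrary RUM.

### 6.2 Elimination of disagreement

**Theorem 9 (Main theorem).** There is an absolute constant $C$ such that the algorithm makes at most

$$(nK)^{\varepsilon^{-C}}\log^2(2/\alpha)$$

queries. If the target $\mathcal M$ is $K$-concentrated, then with probability at least $1-\alpha$ the output satisfies $d_\infty(\mathcal M,\widehat{\mathcal M})\le\varepsilon$. The output may be chosen from any class known to contain $\mathcal M$.

*Proof.* There are $O(n(n+\log(1/\alpha)))$ rounds. Each measures at most $nM$ functions, of norm at most $M$. By Lemma 3, the stated number of queries makes all estimates accurate with probability at least $1-\alpha/2$. On that event, the actual run equals the run in which inaccurate estimates are replaced by true values. We analyze the latter.

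The true law always remains in $\mathcal V_i$. After a round, any $\mu',\mu''\in\mathcal V_i$ are within $2\tau$ of the truth on each measured function. Theorem 8 gives

$$\mathbb E_{\mu'}y_S-\mathbb E_{\mu''}y_S\le\mathbb E_{\mu'}F_S^+-\mathbb E_{\mu''}F_S^-\le\mathbb E[F_S^+-F_S^-]+20\cdot11^dnM\tau.$$

The last term is $2\cdot11^d\delta\le\varepsilon/2$. So $S$ stays in $\mathcal S_i$ only if its gap exceeds $\varepsilon/2$. By Markov's inequality, the expected size of $\mathcal S_i$ falls by at least half in each round.

Initially $|\mathcal S_i|\le2^n$, so the final disagreement set is nonempty with probability at most $\alpha/(2n)$. When it is empty for every $i$, every permitted output is within $\varepsilon$ of $\mathcal M$. The target itself is a permitted output. $\square$

## 7 Worked examples

### 7.1 Logit, probit and factor models

A *$p$-factor model* ranks the items by utilities

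$$U_l=\xi^{\top}f_l+\omega_l,$$

breaking ties by index. The vectors $f_l\in\mathbb R^p$ are fixed and unknown, and $\xi$ has an arbitrary distribution. The noises $\omega_l$ have arbitrary distributions and are independent of one another and of $\xi$.

The case $p=0$ is an *independent-utility model*. Shifted Gumbel noises give an MNL, Gaussian noises give an independent probit model, and constant utilities give a single ranking.

Given $(\xi,U_i)$, the variables $x_l$ are independent. The mean $q_l$ of $x_l$ is a monotone function of $U_i-\xi^\top f_l$. Take

$$\theta=(\lfloor nq_l\rfloor)_{l\ne i},\qquad\lambda_\theta(S)=\frac1n\sum_{l\in S}\lfloor nq_l\rfloor.$$

Then $\lambda_\theta(S)$ is within 1 of $\sum_{l\in S}q_l$. The inequality $\prod_{l\in S}(1+(z-1)q_l)\le e^{(z-1)\sum_{l\in S}q_l}$, at $z=2$ and $z=\frac12$, proves (1).

The variable $\theta$ is constant on each face of an arrangement of at most $n^2$ hyperplanes in $\mathbb R^{p+1}$. So $K\le(2n^2+1)^{p+1}$.

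### 7.2 Mallows models

Label the items by the central ranking. A Mallows model gives each ranking probability proportional to $\phi^{\text{inversions}}$, where $0<\phi\le1$. Take $\theta=|A|$.

Given $\theta$, summing over the orders above and below $i$ contributes a factor that does not depend on $A$. The number of remaining inversions is

$$\sum_{l\in A}\operatorname{rank}_{[n]\setminus\{i\}}(l)-\binom{\theta+1}2+\sum_{l\in A}\operatorname{sign}(l-i)+(i-1).$$

This is additive in $A$. Hence the $x_l$ are distributed as independent Bernoulli variables conditioned on their sum. Such variables are negatively associated (Borcea, Brändén and Liggett, 2009), so

$$\mathbb E[z^{X_S}\mid\theta]\le\prod_{l\in S}\mathbb E[z^{x_l}\mid\theta]\qquad(z>0).$$

Thus (1) holds with $\lambda_\theta(S)=\mathbb E[X_S\mid\theta]$ and $K=n$.

### 7.3 Mixtures

**Corollary 10.** Let $\mathcal M$ be any mixture of $k$ models, each a Mallows model or a $p$-factor model. With probability at least $2/3$, it can be learned to $d_\infty$-error $\varepsilon$ from $(kn^{p+1})^{\varepsilon^{-O(1)}}$ adaptive queries. In particular, a mixture of $k$ MNLs can be learned from $(nk)^{\varepsilon^{-O(1)}}$ queries, with a mixture of $k$ MNLs as output.

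*Proof.* Append the component index to $\theta$ and apply Theorem 9. $\square$

## 8 Failure modes and scope

**Fixed designs.** Slates chosen in advance cannot achieve a polynomial bound.

**Proposition 11.** Suppose $4k^216^k\le\sqrt{n-1}$. A non-adaptive learner for mixtures of $k$ MNLs, with error $1/5$ and success probability $2/3$, needs at least $(n-1)^{k/2}/4$ queries.

For the largest permitted $k$, which is $\Theta(\log n)$, this is $n^{\Omega(\log n)}$.

**High accuracy.** For the class in Corollary 10, the exponent must be $\Omega(\log(1/\varepsilon))$.

**Proposition 12.** Let $2\le t\le n-1$ and $\varepsilon<2^{-t}$. An adaptive learner for mixtures of $2^{t-1}$ independent-utility models, with error $\varepsilon$ and success probability $2/3$, needs at least $\binom{n-1}{t}/(3\cdot2^tn)$ queries.

Both propositions are proved in Appendix A. The second does not apply to mixtures of MNLs alone, and we do not determine their optimal dependence on $\varepsilon$.

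**Total variation.** The guarantee is for each choice probability. We do not prove a polynomial bound for total variation error on large slates.

**Computation.** Finding the disagreement set and a consistent output may take exponential time or more. The constants in the exponent are very large.

**Misspecification.** Concentration is used only to show that the disagreement sets become empty. If they do, and the estimates are accurate, the output is correct for any RUM.

## 9 Conclusion

At every fixed additive accuracy, polynomially many adaptive queries determine all choice probabilities of a mixture of logit, independent probit or Mallows models. The learner never recovers the components. They enter the proof only through the entropy of one latent variable, which bounds the cost of controlling the upper tails of the counts $X_S$.

## Appendix A. Additional proofs and technical details

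### A.1 Polynomial estimates

Put $\gamma=1/(\Gamma J)$, and let $\mathsf T_{d_1}$ be the Chebyshev polynomial of degree $d_1$. Define

$$T(z)=\mathsf T_{d_1}\!\left(\frac{1+\gamma-2z}{1-\gamma}\right)\Big/\ \mathsf T_{d_1}\!\left(\frac{1+\gamma}{1-\gamma}\right).$$

The numerator is positive and decreasing on $[0,\gamma]$, and has absolute value at most one on $[\gamma,1]$. The denominator is at least

$$\frac12\left(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\right)^{d_1}\ge\frac12e^{2d_1\sqrt\gamma}\ge(e^2\Gamma J)^r.$$

For $x\in[j,j+1]$ with $0\le j<r$, we have $|\Pi(x)|\le j!\,(r-j)!/r!\le1$. For $r\le x\le\Gamma G$, we have $|\Pi(x)|\le x^r/r!\le(e\Gamma J)^r$.

Finally, let $Q$ have degree at most $d$, with $|Q|\le1$ on $[0,1]$. Interpolate it at the points $j/d$. The absolute coefficients of the $j$th Lagrange polynomial sum to at most $(2d)^d/(j!(d-j)!)$. Summing over $j$ gives $(4d)^d/d!\le11^d$.

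### A.2 Proof of Proposition 11

Put $a_j=k^216^j$ for $1\le j\le k+1$. Define $c_j$ by the partial fraction expansion

$$f(t)=\frac{a_{k+1}\prod_{s=0}^{k-1}(t-s)}{\prod_{j=1}^{k+1}(t+a_j)}=\sum_{j=1}^{k+1}c_j\frac{a_j}{t+a_j}.$$

We have

$$\prod_{s<k}(a_j+s)\le e^{1/32}a_j^k,\qquad\prod_{j'\ne j}|a_{j'}-a_j|\ge\Big(\frac{14}{15}\Big)^2\prod_{j'\ne j}\max\{a_j,a_{j'}\}.$$

Taking residues gives $|c_{k+1}|\le1.2$ and $|c_j|\le1.2\cdot16^{j-k}$ for $j\le k$. Hence $\sum_j|c_j|\le5/2$. Also $\sum_jc_j=f(0)=0$. At $h=4a_k$,

$$f(h)\ge\tfrac45\cdot\tfrac{127}{128}\,e^{-4/15}\ge\tfrac35.$$

Single out an item $0$, and choose a uniformly random set $H$ of $h$ other items. In component $j$, give weight 1 to item $0$, weight $1/a_j$ to each item of $H$, and a large weight $w$ to every remaining item. The normalized positive and negative parts of $(c_j)$ define two mixtures, each with at most $k$ components.

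On a slate containing $0$ and $t$ items of $H$, and nothing else, their probabilities of choosing $0$ differ by $2f(t)/\sum_j|c_j|$. At $t=h$ this exceeds $2/5$, so no output is accurate for both.

For $t<k$ the two winner distributions coincide, since the items of $H$ are symmetric. They also coincide on subsets of $H$. On a slate containing an item of weight $w$, their total variation distance is at most $n/w$.

A fixed slate with at least $k$ items other than $0$ lies in $H\cup\{0\}$ with probability at most $(h/(n-1))^k\le(n-1)^{-k/2}$. Averaged over $H$, the transcripts of $q$ non-adaptive queries therefore have distance at most $q((n-1)^{-k/2}+n/w)$. Success requires distance at least $1/3$ for every $H$. Taking $w$ large proves the claim. $\square$

### A.3 Proof of Proposition 12

In a reference model, item $0$ has utility $1/2$, and the other $n-1$ items have independent uniform utilities on $[0,1]$. Let $\chi(u)$ be $1$ for $u<1/2$ and $-1$ otherwise.

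For a set $I$ of $t$ items other than $0$, define two models by the densities $1\pm\prod_{l\in I}\chi(U_l)$ relative to the reference model. Each is a mixture of $2^{t-1}$ independent-utility models. Item $0$ wins $I\cup\{0\}$ with probability $2^{1-t}$ in one and $0$ in the other, so no output is accurate for both.

A slate that does not contain $I$ has the same winner distribution in all three models. Consider a slate containing $I$, with $s$ items other than $0$. Its winner is determined by the largest utility $u$ among those $s$ items and the item attaining it.

Given these, in the reference model, the remaining utilities are independent and uniform on $[0,u]$. For each of them, $\chi$ has mean $\min\{1,(1-u)/u\}\le2(1-u)$. So either alternative changes the winner distribution, in total variation, by at most

$$\mathbb E\big[(2(1-u))^{t-1}\big]=2^{t-1}\Big/\binom{s+t-1}{t-1}.$$

A uniformly random $I$ lies in the slate with probability $\binom st/\binom{n-1}t$. Since $\binom st\le n\binom{s+t-1}{t-1}$, the average change on any slate is at most $2^{t-1}n/\binom{n-1}t$.

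Couple a run on either alternative with a run on the reference model, whose queries do not depend on $I$. Averaged over $I$, the two alternatives produce $q$-query transcripts at distance at most $q2^tn/\binom{n-1}t$. This must be at least $1/3$. $\square$
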